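\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,bm,natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\allowdisplaybreaks

\def\T{{\rm T}}
\def\E{{\rm E}}
\def\V{{\rm V}}
\def\P{{\rm P}}
\def\o{{\rm o}}
\def\O{{\rm O}}
\def\OP{{\rm O}_{\rm P}}
\def\N{{\rm N}}
\def\U{{\rm U}}
\def\pen{{\rm pen}}
\def\Av{{\rm Av}}

\title{\large\bf Sharp lower bounds for the AIC penalty of a change-point\\ of general shape in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the AIC of \cite{NakN25} for segmented regression, a change-point is charged 2 at a kink and 6 at a small jump.
We ask how these values can vary with the shape of the change.
Our setting is a transition between two levels, observed on the line in Gaussian white noise.
Its location is unknown, and its shape is known and satisfies a H\"older condition in $L^2$.
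We first prove that the exact penalty is at least 2 for every such shape and every sample size.
We then show that the upper limit of the penalty, averaged over the logarithm of the sample size, lies between $2d$ and $4d$, where $d$ is the upper box dimension of the model.
For each $d\ge1$ the lower bound is attained, and the upper bound cannot be reduced by more than 2.
In this averaged sense, the infimum of the penalty over changes containing a jump is exactly 4.
Finally, every number greater than 2 is the asymptotic penalty of a change-point in a Gaussian regression model with random design whose regression function is continuous, and smooth on either side of the change-point.
\end{abstract}

\section{Introduction}\label{sec1}

Segmented regression describes a trend by a few pieces, and an information criterion decides how many pieces the data support.
The penalty attached to a change-point is therefore of direct practical concern.
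\cite{NakN25} evaluated it from the definition of AIC, as twice the bias of the maximized log-likelihood.
They obtained 2, the value for a regular parameter, when $C^2$ pieces meet in a kink.
They obtained 6, as in \cite{Nin15}, when the pieces are separated by a jump that shrinks slowly with the sample size.
Two questions arise.
Can a change of some other form cost less than 2, if only at a finite sample size?
And is it continuity that separates 2 from 6?

To isolate the effect of the shape, we mainly work with the model
\begin{align}
dY(x)=\psi(x-\tau)dx+\sigma dW(x),\qquad x\in\mathbb{R},\quad\sigma=n^{-1/2},
\label{model}
\end{align}
where $W$ is a two-sided Brownian motion, $n$ plays the role of the sample size, $\tau\in\mathbb{R}$ is unknown, and the known function $\psi$ passes from 0 to 1 within a bounded interval.
For a step, \eqref{model} is the limit experiment behind the value 6.
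For a linear ramp, whose ends are kinks, the penalty tends to 2.

Both questions have negative answers.
Under a H\"older condition in $L^2$, Theorem \ref{thm1} shows that the penalty is at least 2 for all $\psi$ and all $n$.
This is not a property of one-parameter Gaussian models in general: the penalty is 1 at the endpoint of a half-line, and it is close to 0 for a circle of small radius.
Theorem \ref{thm2} places the logarithmic average of the penalty between $2d$ and $4d$, where the dimension $d$ is 1 for a ramp and 2 for a step.
Theorem \ref{thm3} constructs continuous changes for which this average equals $2d$, and others for which it is at least $4d-2$.
Theorems \ref{thm4} and \ref{thm5} realize every penalty above 2 by a continuous function with a single singular point, in \eqref{model} and in Gaussian regression with random design.
For instance, the change-point of $(x-\tau)_+\sin\{(x-\tau)^{-2}\}$ costs exactly 6.

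Location parameters of non-smooth signals have a long history, for which we refer to \cite{IbrH81}.
Fractional Brownian motion appears as the limit for a cusp in \cite{Pra04} and \cite{CheDK18}.
Information criteria for jumps of fixed size are derived in \cite{GroHH26}.
Each of these works prescribes the type of singularity.
For general non-convex models, \cite{JanFH15} observed that the degrees of freedom can be arbitrarily large.
We know of no earlier bound that, like Theorem \ref{thm1}, has the sharp constant for all shapes and sample sizes.
The closest argument known to us is that of \cite{KagYBM14}, who use a variance inequality to show that $n$ times the variance of the Pitman estimator is nonincreasing.
We instead apply the Gaussian Poincar\'e inequality to the posterior quantile of the true location.

Theorem \ref{thm2} draws on recent work on Gaussian widths.
\cite{PatZ26} and \cite{Zad26} express the width as an integral of the least squares risk, and the latter bounds it from below by comparison with the Bayes risk.
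The first identity in Lemma \ref{lem1} and the lower bound in Lemma \ref{lem4} follow their argument.
In the other direction, Theorem 2.1 of arXiv:2612.49174 bounds the maximal correlation of a random vector with a Gaussian vector by the mutual information integrated over all noise levels; see also arXiv:2612.31552.
The upper bound in Lemma \ref{lem4} is a version of that inequality at a finite noise level.
We use it as a tool and include a proof.

Section \ref{sec2} defines the penalty and collects its elementary properties.
Section \ref{sec3} proves the bound 2.
Section \ref{sec4} gives the bounds in terms of the dimension and their sharpness.
Section \ref{sec5} determines which limits occur and returns to regression.
Section \ref{sec6} discusses consequences and open points.
The longer verifications are in the Appendix.

\section{Preparation}\label{sec2}

Let $\|\cdot\|$ denote the $L^2$ or Euclidean norm, and put $\rho(u)=\|\psi(\cdot-u)-\psi\|$.

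\begin{asm}
The function $\psi$ is locally square integrable, equals 0 on $(-\infty,0]$ and equals 1 on $[1,\infty)$.
For some $\eta>0$, $\rho(u)=\O(|u|^{\eta})$ as $u\to0$.
\label{asm1}
\end{asm}

\noindent
Other heights and widths of the transition only rescale $\sigma$.
The function $\rho$ is even and continuous, it is positive for $u\neq0$, and $\rho(u)^2-|u|$ is constant for $|u|\ge1$.
By translation we take the true location to be 0.
The log-likelihood ratio is then
\begin{align*}
\ell(u)=\frac{X(u)}{\sigma}-\frac{\rho(u)^2}{2\sigma^2},\qquad X(u)=\int\{\psi(x-u)-\psi(x)\}dW(x).
\end{align*}
Kolmogorov's criterion gives a continuous version of $X$.
Subtracting the unit step from $\psi$ shows that $X$ is a Brownian motion plus the increment of a continuous stationary Gaussian process.
Hence $\Xi=\sup_u|X(u)|/(1+|u|)^{2/3}$ is finite, and it has all moments by Fernique's theorem.
For $|u|\ge\delta>0$ we have $\rho(u)^2\ge c_\delta(1+|u|)$, and maximizing over $1+|u|$ gives $\ell(u)\le C_\delta\Xi^3\sigma$.
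Thus
\begin{align}
\E\Big[\sup_{|u|\ge\delta}\ell(u)_+\Big]=\O(\sigma).
\label{local}
\end{align}
Also $\ell(u)\to-\infty$ linearly as $|u|\to\infty$.
The maximizer $\hat{u}$ therefore exists, and it is almost surely unique because the increments of $X$ are nondegenerate (\citealt{KimP90}, Lemma 2.6).

Let $M(\sigma)=\E[\ell(\hat{u})]$, and let $R(\sigma)=\E[\rho(\hat{u})^2]/(2\sigma^2)$ be the Kullback--Leibler risk.
With $\tilde{\ell}$ an independent copy of $\ell$, the penalty that makes AIC exactly unbiased is
\begin{align*}
\pen(\sigma)=2\E[\ell(\hat{u})-\tilde{\ell}(\hat{u})]=2\E[X(\hat{u})]/\sigma=2M(\sigma)+2R(\sigma).
\end{align*}
We do not assume that it converges.
For a nonnegative function $f$ we use the logarithmic average
\begin{align*}
\Av[f]=\limsup_{\sigma\to0}\frac{1}{\log(1/\sigma)}\int_\sigma^1f(s)\frac{ds}{s},
\end{align*}
which equals $\lim_{\sigma\to0}f(\sigma)$ whenever that limit exists.
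The dimension of the model is
\begin{align*}
d=\limsup_{\varepsilon\to0}\frac{\log v(\varepsilon)}{\log\varepsilon},\qquad v(\varepsilon)={\rm Leb}\{u:\rho(u)\le\varepsilon\}.
\end{align*}
All $\varepsilon$-balls have parameter measure $v(\varepsilon)$, so $d$ is the upper box dimension of the curve $\{\psi(\cdot-\tau):0\le\tau\le1\}$ in the $L^2$ metric.
It satisfies $1\le d\le1/\eta$.

We shall also need \emph{periodic models}.
There a function $g$ of period $L$ replaces $\psi$, the observation and the norm extend over one period, and $u\in(-L/2,L/2]$.
We require that $\rho(u)=\O(|u|^\eta)$ and that $\rho(u)>0$ for $u\ne0$.
The definitions above and \eqref{local} carry over, and the next two lemmas apply to both kinds of model.

\begin{lem}
The function $\sigma^2M(\sigma)$ is convex with subgradient $\sigma\,\pen(\sigma)/2$, and
\begin{align*}
M(\sigma)=\frac{1}{\sigma}\int_0^\sigma R(s)ds=\frac{1}{2\sigma^2}\int_0^\sigma s\,\pen(s)ds,\qquad\Av[\pen]=4\Av[M].
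\end{align*}
\label{lem1}
\end{lem}

\begin{proof}
The function $\lambda\mapsto\E[\max(X-\lambda\rho^2/2)]=M(1/\lambda)/\lambda$ is finite and convex on $(0,\infty)$.
It has subgradient $-R(1/\lambda)/\lambda^2$ and decreases to 0 as $\lambda\to\infty$.
Integration gives the first identity.
Likewise, $\sigma^2M(\sigma)=\E[\max(\sigma X-\rho^2/2)]$ is convex, tends to 0 as $\sigma\to0$, and has subgradient $\E[X(\hat{u})]$.
This gives the second identity.
Writing $\Pi(\sigma)=\int_\sigma^1\pen(s)ds/s$, we deduce from it that
\begin{align*}
\Pi(\sigma)+2M(\sigma)-2M(1)=4\int_\sigma^1M(s)\frac{ds}{s}\le\int_0^12t\,\Pi(t\sigma)dt.
\end{align*}
Since $M\ge0$, the equality yields $\Av[\pen]\le4\Av[M]$, and the inequality yields the converse.
\end{proof}

For $0<H\le1$, let $B_H$ be two-sided fractional Brownian motion with $\V[B_H(u)]=|u|^{2H}$, and put
\begin{align*}
\pen_H=4\E\Big[\sup_{u\in\mathbb{R}}\{B_H(u)-|u|^{2H}/2\}\Big].
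\end{align*}
The supremum is half a $\chi_1^2$ variable for $H=1$, and the larger of two independent standard exponential variables for $H=1/2$.
Hence $\pen_1=2$ and $\pen_{1/2}=6$.
The following lemma is proved in the Appendix.

\begin{lem}
(i) If two models satisfy $\rho_1(u)/\rho_2(u)\to c\in(0,\infty)$ as $u\to0$, they have the same $d$ and the same $\Av[M]$.
(ii) The function $H\mapsto\pen_H$ is finite and continuous on $(0,1]$.
(iii) If $\rho(u)\sim c|u|^H$ as $u\to0$ with $c>0$, then $d=1/H$ and $\pen(\sigma)\to\pen_H$ as $\sigma\to0$.
\label{lem2}
\end{lem}

\section{Lower bound for every sample size}\label{sec3}

In this section we consider \eqref{model} with $\sigma$ fixed.
Put $h_u=\{\psi(\cdot-u)-\psi\}/\sigma$, and let $\pi(u)=e^{\ell(u)}/\int e^{\ell(t)}dt$ be the posterior density for the flat prior.
The next lemma is the classical invariance property of this posterior, which goes back to \cite{Pit39}.

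\begin{lem}
For every nonnegative measurable functional $\Gamma$,
\begin{align*}
\E[\Gamma(\pi)]=\E\bigg[\int\Gamma(\pi(\cdot+t))\pi(t)dt\bigg].
\end{align*}
\label{lem3}
\end{lem}

\begin{proof}
Weighting by $e^{\ell(t)}$ moves the true location to $t$, and under the weighted law $\pi(\cdot+t)$ has the original law of $\pi$.
Moreover, $\pi(t)=e^{\ell(t)}\pi(0)$, and $\pi(0)$ is the value of $\pi(\cdot+t)$ at $-t$.
Hence $\E[\Gamma(\pi(\cdot+t))\pi(t)]=\E[\Gamma(\pi)\pi(-t)]$.
Now integrate over $t$.
\end{proof}

\noindent
The lemma provides a pivot whose law is the same for all $\psi$.
This pivot takes the place of the score, which need not exist.

\begin{thm}
Under Assumption \ref{asm1}, for the model in \eqref{model} and every $\sigma>0$,
\begin{align*}
R(\sigma)\ge\frac12,\qquad M(\sigma)\ge\frac12,\qquad\pen(\sigma)\ge2.
\end{align*}
\label{thm1}
\end{thm}

\begin{proof}
Define
\begin{align*}
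&\bar{h}=\int h_u\pi(u)du,\qquad G=\E\bigg[\int\|h_u-\bar{h}\|^2\pi(u)du\bigg],
\\
&F(t)=\int_{-\infty}^t\pi(u)du,\qquad c(t)=\int_{-\infty}^t(h_u-\bar{h})\pi(u)du.
\end{align*}
The integrals over $u$ converge almost surely, since $\pi$ has exponential tails.
The function $h_{u+t}-h_t$ is a translate of $h_u$.
Replacing $\pi$ by $\pi(\cdot+t)$ therefore turns $\|h_{\hat{u}}\|$, $F(0)$ and $\|c(0)\|$ into $\|h_{\hat{u}}-h_t\|$, $F(t)$ and $\|c(t)\|$.
By Lemma \ref{lem3}, $F(0)$ is uniform on $(0,1)$, and
\begin{align}
2R(\sigma)=\E\bigg[\int\|h_{\hat{u}}-h_t\|^2\pi(t)dt\bigg]\ge G,\qquad\E\bigg[\int\|h_u\|^2\pi(u)du\bigg]=2G.
\label{bayes}
\end{align}
In particular $G<\infty$ and $\E[\int|u|\pi(u)du]<\infty$.
In view of \eqref{bayes} and Lemma \ref{lem1}, it suffices to prove $G\ge1$.

We first show that
\begin{align}
\V[k(F(0))]\le\E[k'(F(0))^2\|c(0)\|^2]\qquad\text{for every }k\in C^1[0,1].
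\label{poincare}
\end{align}
The Gaussian Poincar\'e inequality states that $\V[f(\bm{Z})]\le\E[\|\nabla f(\bm{Z})\|^2]$ for a $C^1$ function $f$ of a standard Gaussian vector.
Let $F_A$ and $c_A$ be $F(0)$ and $c(0)$ computed from $\pi$ conditioned on $[-A,A]$.
Replace the integrals in them by Riemann sums.
Then $F_A$ becomes a smooth function of finitely many variables $\int h_udW$, and its gradient with respect to the noise is the corresponding version of $c_A$.
These gradients are uniformly bounded, so the inequality passes to the limit and gives \eqref{poincare} for $(F_A,c_A)$.
Conditioning on $[-A,A]$ does not increase the mean of $|u|$, and hence $\|c_A\|^2\le C\{1+\int|u|\pi(u)du\}$ with $C$ independent of $A$.
Dominated convergence as $A\to\infty$ proves \eqref{poincare}.

Let $\Phi$ be the standard Gaussian distribution function and $\iota(p)=\Phi'(\Phi^{-1}(p))$.
Then $(\Phi^{-1})'=1/\iota$ and $\iota\iota''=-1$.
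Apply \eqref{poincare} with $k(p)=\int_{1/2}^p\min\{K,1/\iota(q)\}dq$ and let $K\to\infty$.
Since $\Phi^{-1}(F(0))$ is standard Gaussian, we obtain
\begin{align}
1\le\E\bigg[\frac{\|c(0)\|^2}{\iota(F(0))^2}\bigg]=\E\bigg[\int_0^1\frac{\|\gamma(p)\|^2}{\iota(p)^2}dp\bigg],\qquad\gamma(p)=c(F^{-1}(p)).
\label{pivot}
\end{align}
The equality is Lemma \ref{lem3} followed by the substitution $p=F(t)$.

Almost surely, $\gamma(0)=\gamma(1)=0$ and $\gamma'(p)=h_{F^{-1}(p)}-\bar{h}$ is square integrable.
Any such function satisfies the Hardy inequality
\begin{align}
\int_0^1\frac{\|\gamma(p)\|^2}{\iota(p)^2}dp\le\int_0^1\|\gamma'(p)\|^2dp.
\label{hardy}
\end{align}
Indeed, if $\gamma$ has compact support in $(0,1)$, integration by parts gives
\begin{align*}
0\le\int_0^1\Big\|\gamma'-\frac{\iota'}{\iota}\gamma\Big\|^2dp=\int_0^1\Big(\|\gamma'\|^2+\frac{\iota''}{\iota}\|\gamma\|^2\Big)dp.
\end{align*}
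The general case follows by approximation in the Sobolev space $H_0^1$ and Fatou's lemma.
The right-hand side of \eqref{hardy} has expectation $G$, so \eqref{pivot} gives $G\ge1$.
\end{proof}

\noindent
For Lipschitz $\psi$ we have $\rho(u)\sim\|\psi'\||u|$, and Lemma \ref{lem2} gives $\pen(\sigma)\to2$.
The constant in Theorem \ref{thm1} is therefore the best possible.
In the model \eqref{model}, the penalty 2 never overcorrects the bias.

\section{Bounds in terms of the dimension}\label{sec4}

We begin with a periodic model.
Let $I(\sigma)$ be the mutual information between the observation and a uniformly distributed location, and put
\begin{align*}
J(\sigma)=\frac{1}{\sigma}\int_0^\sigma I(s)ds,\qquad D(\sigma)=J(\sigma)-I(\sigma).
\end{align*}
The bounds of \citet[Theorem 1]{HauO97} in terms of Hellinger affinity and Kullback--Leibler divergence here read
\begin{align}
-\log\bigg\{\frac1L\int e^{-\rho(u)^2/(8\sigma^2)}du\bigg\}\le I(\sigma)\le-\log\bigg\{\frac1L\int e^{-\rho(u)^2/(2\sigma^2)}du\bigg\},
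\label{ho}
\end{align}
with the integrals taken over one period.
In particular, $I(\sigma)\le\log\{L/v(\sigma)\}+1/2$, so $J$ is finite.

\begin{lem}
In a periodic model, $D(\sigma)/2\le M(\sigma)\le D(\sigma)$ for every $\sigma>0$.
\label{lem4}
\end{lem}

\begin{proof}
Restrict the location to the multiples of $L/N$, with $N$ a power of 2, and denote the resulting quantities by $M_N$ and $I_N$.
Continuity of $\ell$ gives $M_N\uparrow M$.
Write the uniform location as $\tau_N+U$, with $\tau_N$ on the grid and $U$ uniform on $[0,L/N)$.
The chain rule gives $I=I_N+I(U;Y)$, and
\begin{align*}
0\le I(U;Y)\le I(U;Y\mid\tau_N)\le\sup_{|u|\le L/N}\rho(u)^2/(2\sigma^2)\to0.
\end{align*}
By dominated convergence it is enough to treat the grid model, and we drop the index $N$.

After projection on the span of the shifted signals, the observation is $\bm{Y}=\bm{\mu}+\sigma\bm{Z}$ in some $\mathbb{R}^k$.
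Here $\bm{Z}$ is standard Gaussian, and $\bm{\mu}$ is independent of $\bm{Z}$ and uniform on a finite set on which a group of orthogonal maps acts transitively.
The identity of \cite{GuoSV05} states that
\begin{align*}
-I'(s)=s^{-3}\E\big[\|\bm{\mu}-\E[\bm{\mu}\mid\bm{\mu}+s\bm{Z}]\|^2\big],
\end{align*}
and the right-hand side is at most $2R(s)/s$.
The first identity of Lemma \ref{lem1} holds on the grid with the same proof.
Hence $D(\sigma)=-\sigma^{-1}\int_0^\sigma sI'(s)ds\le2M(\sigma)$.

For the upper bound, fix $\sigma$ and define
\begin{align*}
C(s)=\sup\E[\bm{A}^\T(\bm{\mu}+s\bm{Z})],\qquad0\le s\le\sigma,
\end{align*}
where the supremum is over all couplings of $(\bm{\mu},\bm{Z})$ with a vector $\bm{A}$ distributed as $\bm{Y}$.
This function is convex and Lipschitz, and $C(\sigma)=\E[\|\bm{\mu}\|^2]+k\sigma^2$.
By symmetry, the maximum likelihood estimator $\hat{\bm{\mu}}$ has the same law as $\bm{\mu}$.
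All signals have the same norm, so
\begin{align}
C(0)\ge\E[\bm{Y}^\T\hat{\bm{\mu}}]=\E[\|\bm{\mu}\|^2]+\sigma^2M(\sigma).
\label{czero}
\end{align}

Let $q_s$ be the density of $\bm{\mu}+s\bm{Z}$ for $s>0$.
By \cite{Bre91}, the supremum is attained at $\bm{A}=\nabla\varphi(\bm{\mu}+s\bm{Z})$ for a convex function $\varphi$.
By \cite{McC97}, its almost everywhere Hessian satisfies $q_s=q_\sigma(\nabla\varphi)\det\nabla^2\varphi$.
The entropy of $q_s$ is $I(s)+(k/2)\log(2\pi es^2)$, so
\begin{align*}
\int q_s\log\det\Big(\frac{s}{\sigma}\nabla^2\varphi\Big)=I(\sigma)-I(s).
\end{align*}
Wherever $C$ is differentiable, we therefore have
\begin{align*}
C'(s)=\E[\bm{Z}^\T\nabla\varphi(\bm{\mu}+s\bm{Z})]=-s\int\nabla\varphi^\T\nabla q_s\ge s\int q_s\,{\rm tr}\nabla^2\varphi\ge\sigma\{k+I(\sigma)-I(s)\}.
\end{align*}
The first inequality holds because the distributional Laplacian of a convex function dominates ${\rm tr}\nabla^2\varphi$.
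One tests it against $q_s$ times a smooth cutoff, and removes the cutoff using $\int\|\nabla\varphi\|^2q_s<\infty$, as in \cite{Cor02}.
The second inequality is ${\rm tr}\bm{S}\ge k+\log\det\bm{S}$ for $\bm{S}=(s/\sigma)\nabla^2\varphi$.
Integration over $s$ gives $C(\sigma)-C(0)\ge k\sigma^2-\sigma^2D(\sigma)$.
Together with \eqref{czero}, this proves $M(\sigma)\le D(\sigma)$.
\end{proof}

We say that $\psi$ has a jump if its one-sided limits at some point exist, are finite and differ.

\begin{thm}
Under Assumption \ref{asm1}, for the model in \eqref{model},
\begin{align*}
2d\le\Av[\pen]\le4d.
\end{align*}
In particular, $\Av[\pen]\ge4$ if $\psi$ has a jump.
\label{thm2}
\end{thm}

\begin{proof}
Let $g$ have period 6 and equal $\{\psi(x)-\psi(x-3)\}/\sqrt2$ on $[0,6)$.
Its function $\rho$ agrees with that of $\psi$ for $|u|\le2$.
It takes two different constant values on intervals of length 2, so it has no period of length at most 3, and hence no period shorter than 6.
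Thus $g$ defines a periodic model.
By Lemmas \ref{lem1}, \ref{lem2}(i) and \ref{lem4}, it remains to show that $\Av[D]=d$ for this model.

With $\varepsilon=\sigma\log(1/\sigma)$, the first integral in \eqref{ho} is at most $v(\varepsilon)+L\exp\{-(\log\sigma)^2/8\}$.
The second term is negligible, since $v(\varepsilon)\ge c\varepsilon^{1/\eta}$.
The two bounds in \eqref{ho} thus give $\limsup I(\sigma)/\log(1/\sigma)=d$.
The same holds for $J$, because $I(\sigma)\le J(\sigma)=\int_0^1I(t\sigma)dt$.
Finally, $J'(\sigma)=-D(\sigma)/\sigma$ gives $\int_\sigma^1D(s)ds/s=J(\sigma)-J(1)$, so $\Av[D]=d$.

If $\psi$ has a jump, then $\rho(u)^2\ge c|u|$ near 0.
Hence $v(\varepsilon)=\O(\varepsilon^2)$ and $d\ge2$.
\end{proof}

\noindent
The next theorem shows how little room is left in these bounds (see the Appendix).

\begin{thm}
For every $d\ge1$ there are continuous functions $\psi$ satisfying Assumption \ref{asm1}, with dimension $d$, for which respectively
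\begin{align*}
\text{(a)}\quad\Av[\pen]=2d,\qquad\qquad\text{(b)}\quad\Av[\pen]\ge4d-2.
\end{align*}
For $d>2$, (a) also holds for a function with a jump.
Consequently, the infimum of $\Av[\pen]$ over changes with a jump is 4.
\label{thm3}
\end{thm}

\section{AIC for continuous changes with one singular point}\label{sec5}

For $d>1$, the functions used for Theorem \ref{thm3} oscillate throughout the transition.
We now turn to shapes that are smooth except at one point, as in segmented regression:
\begin{align}
\zeta(x)=
\begin{cases}
x_+^\alpha & \text{with }0<\alpha<1/2,\ H=\alpha+1/2,\quad\text{or}\\
x_+\sin(|x|^{-b}) & \text{with }b>1/2,\ H=3/\{2(b+1)\}.
\end{cases}
\label{shape}
\end{align}
Both are continuous, with $\zeta(0)=0$, and the second family covers every $H\in(0,1)$.
The exponent $H$ has the following meaning, which is verified in the Appendix.

\begin{lem}
For $\zeta$ in \eqref{shape} there is $c_\zeta>0$ such that, for each $A>0$, as $u\to0$,
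\begin{align*}
&\int_{-A}^A\{\zeta(x+u)-\zeta(x)\}^2dx\sim c_\zeta|u|^{2H},
\\
&\int_{-A}^A\sup_{|t|\le|u|}\{\zeta(x+t)-\zeta(x)\}^2dx=\O(|u|^{2H}).
\end{align*}
\label{lem5}
\end{lem}

\begin{thm}
Under Assumption \ref{asm1}, the possible finite values of $\lim_{\sigma\to0}\pen(\sigma)$ in \eqref{model} form exactly the interval $[2,\infty)$.
Each is equal to some $\pen_H$ and is attained by a continuous $\psi$ that is infinitely differentiable off the origin.
\label{thm4}
\end{thm}

\begin{proof}
Theorem \ref{thm1} excludes values below 2, and a smooth $\psi$ gives $\pen_1=2$.
For $H<1$, let $\psi$ equal $\zeta$ near 0 and be smooth elsewhere.
The region away from 0 contributes $\O(u^2)$ to $\rho(u)^2$, so Lemmas \ref{lem5} and \ref{lem2}(iii) give $\pen(\sigma)\to\pen_H$ and $d=1/H$.
Theorem \ref{thm2} then gives $\pen_H\ge2/H$.
By Lemma \ref{lem2}(ii), $\pen_H$ takes every value in $(2,\infty)$ as $H$ ranges over $(0,1)$.
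\end{proof}

The same constants arise under the definition of the asymptotic bias used by \cite{NakN25}.
Consider
\begin{align}
y_i=\theta_1+\theta_2x_i+\theta_3\zeta(x_i-\tau)+\epsilon_i,\qquad i\in\{1,2,\ldots,n\},
\label{reg}
\end{align}
where $x_i\sim\U(0,1)$ and $\epsilon_i\sim\N(0,1)$ are all independent.
With $\zeta(x)=x_+$, this would be their continuous piecewise linear model with one change-point.

\begin{asm}
The parameter $\bm{\xi}=(\bm{\theta}^\T,\tau)^\T$ ranges over a compact subset of $\mathbb{R}^3\times(0,1)$.
Its true value $\bm{\xi}^*$ is an interior point, and $\theta_3^*\neq0$.
\label{asm2}
\end{asm}

\noindent
Let $\ell_n(\bm{\xi})$ be the log-likelihood ratio against $\bm{\xi}^*$, let $\hat{\bm{\xi}}$ be its maximizer, and let $\tilde{\ell}_n$ be an independent copy of $\ell_n$.
As in that paper, $c^{\rm limit}$ denotes the limit in distribution of $\ell_n(\hat{\bm{\xi}})-\tilde{\ell}_n(\hat{\bm{\xi}})$.

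\begin{thm}
Under Assumption \ref{asm2}, for the model in \eqref{reg} with $\zeta$ in \eqref{shape}, $c^{\rm limit}$ exists and
\begin{align*}
2\E[c^{\rm limit}]=2\times3+\pen_H.
\end{align*}
\label{thm5}
\end{thm}

\noindent
The proof is in the Appendix.
Each coefficient keeps its penalty of 2, while the change-point can have any penalty above 2.
A cusp $x_+^\alpha$ costs at least $4/(1+2\alpha)>2$.
The oscillating shape costs exactly 6 for $b=2$, and at least $4(b+1)/3$ in general.
Hence the $C^2$ condition in Theorem 3 of \cite{NakN25} cannot be weakened to continuity together with smoothness on the open segments.
Under that weaker condition no finite upper bound on the penalty holds.

\section{Summary and discussion}\label{sec6}

For a change of known shape in Gaussian white noise, the two constants of \cite{NakN25} play different roles.
The value 2 is a sharp lower bound at every sample size.
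The value 6 belongs to a particular local geometry.
A continuous change can cost 6 or more, while a change containing a jump can have an averaged penalty arbitrarily close to 4, though not below it.

The results also bear on the extension to serially correlated data suggested in that paper.
Suppose that the sawtooth $\sum_{k\ge1}k^{-1}\sin(2\pi kx)$, which has one ordinary jump per period, is observed in periodic Gaussian noise.
Let the Fourier coefficients of the noise at frequency $k\ge1$ be independent with known variance $\sigma^2k^{-2\beta}$, where $0<\beta<1/2$.
Whitening gives a periodic model with $\rho(u)^2=2\sum_kk^{2\beta-2}\sin^2(\pi ku)\sim c|u|^{1-2\beta}$.
The penalty then tends to $\pen_{1/2-\beta}\ge4/(1-2\beta)$, which exceeds 6 when $\beta>1/6$.

Three points remain open.
First, the supremum of $\Av[\pen]$ for a given dimension is located only within $[4d-2,4d]$.
Second, we do not know whether 6 is the largest limiting penalty of a monotone change.
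For nondecreasing $\psi$, the increments of $X$ are nonnegatively correlated.
Slepian's inequality then gives $\P(\sup_{u>0}\ell(u)>y)\le e^{-y}$, and likewise for $u<0$.
This yields $M\le1+\log2$, and so only $\Av[\pen]\le4+4\log2<6.78$.
Third, our lower bounds use Gaussian noise, and we have not extended them to other exponential families.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem2}}

Let $M^\delta$ be the expected maximum of $\ell$ over $|u|\le\delta$.
By \eqref{local}, $M(\sigma)=M^\delta(\sigma)+\o(1)$.
The Sudakov--Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (\citealt{AdlT07}, Theorem 2.2.3).
Given $\kappa>1$, choose $\delta$ so that $\kappa^{-1}\le\rho_1(u)/\{c\rho_2(u)\}\le\kappa$ for $0<|u|\le2\delta$.
Then
\begin{align}
M_1^\delta(\sigma)\le\E\bigg[\max_{|u|\le\delta}\bigg\{\frac{c\kappa X_2(u)}{\sigma}-\frac{c^2\rho_2(u)^2}{2\kappa^2\sigma^2}\bigg\}\bigg]=\kappa^4M_2^\delta(\kappa^3\sigma/c).
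\label{sf}
\end{align}
The same bound holds with the models exchanged and $c$ replaced by $1/c$.
Rescaling $\sigma$ does not affect $\Av$, so letting $\kappa\downarrow1$ gives $\Av[M_1]=\Av[M_2]$.
The statements about $d$ hold because $\rho$ is bounded below outside each neighborhood of 0.
This proves (i).

For (ii), fix $H_0>0$.
Kolmogorov's criterion applies to $B_H$ uniformly in $H\in[H_0,1]$.
On compact intervals, the laws are therefore tight and the maxima have uniformly bounded fourth moments.
Since the covariance is continuous in $H$, so is $\E[\max_{|u|\le A}\{B_H(u)-|u|^{2H}/2\}]$ for each $A$.
Put $S_H=\max_{|u|\le1}B_H(u)$.
Self-similarity and the inequality $(x-y)_+\le x^4/y^3$ give, for $r\ge1$,
\begin{align*}
\E\Big[\max_{r\le|u|\le2r}\{B_H(u)-|u|^{2H}/2\}_+\Big]\le\E[\{(2r)^HS_H-r^{2H}/2\}_+]\le Cr^{-2H_0}.
\end{align*}
Summing over $r=A,2A,4A,\ldots$ shows that the truncated expectations converge uniformly as $A\to\infty$, which proves (ii).

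For (iii), use \eqref{sf} and its reverse with $X_2=B_H$.
Self-similarity gives $M_2^\delta(\sigma)\uparrow\pen_H/4$, and hence $M(\sigma)\to\pen_H/4$.
By Lemma \ref{lem1}, $\sigma\,\pen(\sigma)/2$ lies between the difference quotients of $s^2M(s)$ over $[(1-\varepsilon)\sigma,\sigma]$ and $[\sigma,(1+\varepsilon)\sigma]$.
Letting $\sigma\to0$ and then $\varepsilon\to0$ gives $\pen(\sigma)\to\pen_H$.

\subsection*{Proof of Theorem \ref{thm3}}

For $d=1$, a smooth $\psi$ satisfies both (a) and (b).
Let $d>1$; constants below may depend on $d$.

\medskip\noindent
\emph{Construction.}
Put $a_j=2^{-j^2}$ and $\nu_j=2^{\lceil dj^2\rceil}$, and define a function of period 1 by
\begin{align*}
g=\sum_{j\ge0}g_j,\qquad g_j(x)=a_j\sqrt{\frac{2}{N_j}}\sum_{k=1}^{N_j}\cos(2\pi k\nu_jx).
\end{align*}
For (a), take $N_j=1$.
For (b), take $N_j=a_{j+1}\nu_{j+1}/(a_j\nu_j)$, which is a positive integer with $\log_2N_j=2(d-1)j+\O(1)$.
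In both cases the series converges uniformly, the blocks $g_j$ have disjoint frequencies, and $\|g_j\|=a_j$.
Write $g_{\le j}=\sum_{i\le j}g_i$.
Since $a_j\nu_j\asymp2^{(d-1)j^2}$, we have $\|g_{\le j}'\|\asymp a_j\nu_jN_j\le a_{j+1}\nu_{j+1}$.

Suppose that $1/(2\nu_{j+1})<|u|\le1/(2\nu_j)$.
The first harmonic of $g_j$ gives $\rho(u)\ge4a_jN_j^{-1/2}\nu_j|u|$.
On the other hand, $\rho(u)\le|u|\|g_{\le j-1}'\|+2\sum_{i\ge j}a_i=\O(a_j)$.
Thus $\rho(u)=2^{-j^2+\O(j)}=|u|^{1/d+\o(1)}$, and $g$ defines a periodic model of dimension $d$.

To obtain a change on the line, let $\psi_0$ be the linear ramp from $(0,0)$ to $(1,1)$, and set
\begin{align*}
\psi(x)=\psi_0(x)+1_{[0,1]}(x)\sin(\pi x)g(2x).
\end{align*}
Using $\sin^2(\pi x)+\sin^2(\pi x+\pi/2)=1$ and the boundedness of $g$, we get $\rho_\psi(u)=\rho_g(2u)/\sqrt2+\O(|u|)$.
The error is negligible because $d>1$.
If $\psi_0$ is the unit step, the error is $\O(|u|^{1/2})$, which is negligible when $d>2$.
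Rescaling $u$ changes neither $M$ nor $d$.
By Lemmas \ref{lem1} and \ref{lem2}(i) and Theorem \ref{thm2}, it remains to prove for $g$ that $\Av[M]\le d/2$ in case (a) and $\Av[M]\ge d-1/2$ in case (b).

\medskip\noindent
\emph{Case (a).}
Consider a compact set in $\mathbb{R}^k$ containing the origin, each point $\bm{m}$ of which lies within $\|\bm{m}\|^2/r$ of the first coordinate axis.
A maximizer of $\bm{Z}^\T\bm{m}/\sigma-\|\bm{m}\|^2/(2\sigma^2)$ satisfies $\|\bm{m}\|\le2\sigma\|\bm{Z}\|$.
Separating the first coordinate bounds the maximum by $Z_1^2/2+4\|\bm{Z}\|^3\sigma/r$.
For standard Gaussian $\bm{Z}$, the expected maximum is therefore at most
\begin{align}
1/2+Ck^{3/2}\sigma/r.
\label{flat}
\end{align}

By orthogonality, $\ell$ is the sum of the log-likelihood ratios of the blocks.
Hence $M\le M_{\le j}+\sum_{i>j}M_i$, where $M_{\le j}$ and $M_i$ are the expected maxima for $g_{\le j}$ and $g_i$.
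The shifts of $g_i$ form a plane circle of radius $a_i$, so \eqref{flat} and two trivial bounds give
\begin{align*}
M_i\le\min\{1/2+C\sigma/a_i,\ 1,\ Ca_i/\sigma\}.
\end{align*}

For $g_{\le j}$, put $r_j=\min_{i<j}a_i\nu_i/\nu_{i+1}\asymp2^{-(j-1+d)^2}$, and note that $r_j=\O(a_j)$.
Let $\bm{m}=g_{\le j}(\cdot-u)-g_{\le j}$ with $|u|\le1/2$, and suppose that $\|\bm{m}\|\le r_j$.
If $i\le j$ and $\nu_i|u|\le1/2$, then $\|\bm{m}\|\ge4a_i\nu_i|u|$, and for $i<j$ this implies $\nu_{i+1}|u|\le1/4$.
Induction from $\nu_0=1$ gives $|u|\le\|\bm{m}\|/(4a_j\nu_j)$.
The distance of $\bm{m}$ from the line spanned by $g_{\le j}'$ is thus at most $u^2\|g_{\le j}''\|/2=\O(\|\bm{m}\|^2/a_j)$.
If instead $\|\bm{m}\|>r_j$, the distance is at most $\|\bm{m}\|\le\|\bm{m}\|^2/r_j$.
By \eqref{flat}, $M_{\le j}\le1/2+Cj^{3/2}\sigma/r_j$.

Now write $\sigma=2^{-t^2}$, fix $\varepsilon\in(0,1/2)$, and choose $j=\lfloor t-d-\varepsilon\rfloor+1$.
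As $t\to\infty$, both $M_{\le j}$ and each $M_i$ with $j<i\le t-\varepsilon$ are at most $1/2+\o(1)$.
The terms with $i\ge t+\varepsilon$ sum to $\o(1)$.
Therefore
\begin{align*}
M(2^{-t^2})\le\frac{\lfloor t-\varepsilon\rfloor-\lfloor t-d-\varepsilon\rfloor}{2}+1_{\{{\rm dist}(t,\mathbb{Z})<\varepsilon\}}+\o(1).
\end{align*}
Apart from the $\o(1)$ term, the right-hand side has period 1 and mean $d/2+2\varepsilon$.
Averaging with respect to $d\sigma/\sigma$, that is, with weight $t\,dt$, gives the same mean in the limit.
Letting $\varepsilon\to0$ proves $\Av[M]\le d/2$.

\medskip\noindent
\emph{Case (b).}
We bound $M$ from below on two disjoint parts of $[a_{j+1},a_j]$, for large $j$.

First take the shifts $u_l=l/(\nu_jN_j)$ with integers $0\le l<N_j/j$.
They fix every block above $j$, and they move $g_j$ to mutually orthogonal functions of norm $a_j$.
They move $g_{\le j-1}$ by $\O(a_j/j)$.
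Hence $\rho(u_l)^2\le\{2+\o(1)\}a_j^2$.
Let $m_j$ be the expected maximum of $\lceil N_j/j\rceil$ independent standard Gaussian variables, so that $m_j^2\sim2\log N_j$.
The lower blocks add independent centered noise, so $\E[\max_lX(u_l)]\ge a_jm_j$ by Jensen's inequality.
It follows that $M(a_j/\lambda)\ge\lambda m_j-\{1+\o(1)\}\lambda^2$, uniformly in $\lambda>0$, and therefore
\begin{align}
\int_{a_j/m_j}^{a_j}M(s)\frac{ds}{s}\ge\{1+\o(1)\}\frac{m_j^2}{2}=\{d-1+\o(1)\}\log\frac{a_j}{a_{j+1}}.
\label{window}
\end{align}

Next let $ja_{j+1}\le\sigma\le a_j/j$.
This range lies below the previous one, because $m_j=\O(\sqrt{j})$.
Put $\Lambda=\|g_{\le j}'\|\asymp a_{j+1}\nu_{j+1}$, and note that $\|g_{\le j}''\|\le2\pi\nu_jN_j\Lambda=\O(\Lambda^2/a_j)$.
For fixed $z\in\mathbb{R}$, let $u$ be the multiple of $1/\nu_{j+1}$ nearest to $z\sigma/\Lambda$.
This shift fixes every block above $j$, and Taylor's formula gives
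\begin{align*}
\bigg\|\frac{g(\cdot-u)-g}{\sigma}+z\frac{g_{\le j}'}{\Lambda}\bigg\|=\O\bigg(\frac{a_{j+1}}{\sigma}+\frac{\sigma}{a_j}\bigg)=\O(1/j).
\end{align*}
Hence $M(\sigma)\ge\E[\max_{z\in S}(zZ-z^2/2)]-\o(1)$ for every finite $S\subset\mathbb{R}$, where $Z\sim\N(0,1)$.
Thus $M(\sigma)\ge1/2-\o(1)$ uniformly on this range, whose logarithmic length is $\{1+\o(1)\}\log(a_j/a_{j+1})$.
Adding \eqref{window} and summing over $j$ proves $\Av[M]\ge d-1/2$.

\subsection*{Proof of Lemma \ref{lem5}}

Any bounded region at a fixed distance from 0 contributes $\O(u^2)=\o(|u|^{2H})$.
After a change of variable we may therefore assume $u>0$.
For the cusp, $\sup_{|t|\le u}|\zeta(x+t)-\zeta(x)|\le Cu^\alpha\min(1,|x/u|^{\alpha-1})$.
The substitution $x=uz$ gives both claims, with $c_\zeta=\int\{(z+1)_+^\alpha-z_+^\alpha\}^2dz$.

For the oscillating shape, put $r=u^{1/(b+1)}$, so that $u=\o(r)$ and $r^3=u^{2H}$.
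We have $|\zeta(x)|\le|x|$ and $|\zeta'(x)|\le C|x|^{-b}$ on bounded sets.
Hence
\begin{align}
\sup_{|t|\le u}|\zeta(x+t)-\zeta(x)|\le Cr\min(1,|x/r|^{-b}),
\label{envelope}
\end{align}
which proves the second claim because $b>1/2$.
Let $x=rz$, with $z$ in a compact subset of $(0,\infty)$, and put $\omega(z)=bz^{-b-1}/2$.
Then $(x+u)^{-b}=x^{-b}-2\omega(z)+\O(u/r)$, and so
\begin{align*}
r^{-2}\{\zeta(x+u)-\zeta(x)\}^2=4z^2\sin^2\{\omega(z)\}\cos^2\{(rz)^{-b}-\omega(z)\}+\o(1).
\end{align*}
By the Riemann--Lebesgue lemma in the variable $z^{-b}$, the squared cosine averages to $1/2$.
The difference vanishes for $x\le-u$, and \eqref{envelope} controls the remaining values of $z$.
This proves the first claim, with $c_\zeta=2\int_0^\infty z^2\sin^2\{\omega(z)\}dz$.

\subsection*{Proof of Theorem \ref{thm5}}

Put $\bm{z}(x)=(1,x,\zeta(x-\tau^*))^\T$.
The matrix $\bm{T}=\E[\bm{z}(x_1)\bm{z}(x_1)^\T]$ is positive definite.
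The regression function differs from the true one by
\begin{align*}
\Delta_{\bm{\xi}}(x)=(\bm{\theta}-\bm{\theta}^*)^\T\bm{z}(x)+\theta_3\{\zeta(x-\tau)-\zeta(x-\tau^*)\}.
\end{align*}
One observation contributes $f_{\bm{\xi}}=\epsilon\Delta_{\bm{\xi}}(x)-\Delta_{\bm{\xi}}(x)^2/2$ to $\ell_n$, with mean $-\|\Delta_{\bm{\xi}}\|^2/2$, where the norm is now taken over $(0,1)$.
The true regression function is not differentiable at $\tau^*$, so $\Delta_{\bm{\xi}}=0$ forces $\tau=\tau^*$ and then $\bm{\theta}=\bm{\theta}^*$.
Continuity, compactness and the uniform law of large numbers give consistency.

By Lemma \ref{lem5}, the function $|\tau-\tau^*|^{-H}\{\zeta(\cdot-\tau)-\zeta(\cdot-\tau^*)\}$ has squared norm tending to $c_\zeta$ as $\tau\to\tau^*$.
It tends to 0 uniformly outside each neighborhood of $\tau^*$, and is thus asymptotically orthogonal to the bounded function $\bm{z}$.
With the metric $e(\bm{\xi},\bm{\xi}')=\|\bm{\theta}-\bm{\theta}'\|+|\tau-\tau'|^H$, it follows that $\|\Delta_{\bm{\xi}}\|\asymp e(\bm{\xi},\bm{\xi}^*)$ near $\bm{\xi}^*$.

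By the second claim of Lemma \ref{lem5}, the oscillation of $f_{\bm{\xi}}$ over an $e$-ball of radius $\varepsilon$ has $L^2$ norm $\O(\varepsilon)$.
The class $\{f_{\bm{\xi}}:e(\bm{\xi},\bm{\xi}^*)\le\delta\}$ therefore has an envelope of norm $\O(\delta)$, and for $\varepsilon\le\delta$ it is covered by $\O((\delta/\varepsilon)^{3+1/H})$ brackets of size $\varepsilon$.
By the bracketing maximal inequality, the expected supremum of the empirical process over this class is $\O(\delta)$.
Together with the quadratic decrease of the mean, this gives $\sqrt{n}\,e(\hat{\bm{\xi}},\bm{\xi}^*)=\OP(1)$ (\citealt{Van98}, Corollary 19.35 and Theorem 5.52).

Now set $\bm{\theta}=\bm{\theta}^*+\bm{t}/\sqrt{n}$ and $\tau=\tau^*+u(nc_\zeta\theta_3^{*2})^{-1/(2H)}$, with $(\bm{t},u)$ in a compact set.
The same estimates show that the functions $\sqrt{n}f_{\bm{\xi}}$ are equicontinuous in $L^2$, have envelopes bounded in $L^2$, and have polynomial bracketing numbers uniformly in $n$.
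The Lindeberg condition holds, because $\Delta_{\bm{\xi}}\to0$ uniformly and $\epsilon$ is independent of $x$.
Also $n\E[\Delta_{\bm{\xi}}(x)^4]\to0$.
Lemma \ref{lem5}, polarization and the asymptotic orthogonality then show that the covariance at $(\bm{t},u)$ and $(\bm{t}',u')$ tends to $\bm{t}^\T\bm{T}\bm{t}'+\E[B_H(u)B_H(u')]$.
These are the conditions of the central limit theorem for changing classes (\citealt{Van98}, Theorem 19.28).
Hence $\ell_n$ converges in distribution, uniformly on compact sets, to
\begin{align*}
\bm{t}^\T\bm{w}-\bm{t}^\T\bm{T}\bm{t}/2+B_H(u)-|u|^{2H}/2,
\end{align*}
where $\bm{w}\sim\N(\bm{0}_3,\bm{T})$ is independent of $B_H$.
Jointly, $\tilde{\ell}_n$ converges to an independent copy of this process.

The limit is continuous and has a unique maximizer $(\bm{T}^{-1}\bm{w},\hat{u})$, and the rescaled estimator is tight.
The argmax continuous mapping argument therefore gives
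\begin{align*}
c^{\rm limit}=(\bm{w}-\tilde{\bm{w}})^\T\bm{T}^{-1}\bm{w}+B_H(\hat{u})-\tilde{B}_H(\hat{u}).
\end{align*}
By self-similarity, $\E[\sup_u\{sB_H(u)-|u|^{2H}/2\}]=s^2\pen_H/4$.
Taking the subgradient at $s=1$ gives $\E[B_H(\hat{u})]=\pen_H/2$.
Since $|\hat{u}|^{2H}\le2B_H(\hat{u})$, the variable $\tilde{B}_H(\hat{u})$ is integrable, and it has mean 0.
Thus $\E[c^{\rm limit}]=3+\pen_H/2$.

\end{document}
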